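# Free Lunch From Random Feature Ensembles: Convex Losses and a Sharp Bound on the Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed supply of random features can be given to one model or divided among $K$ independently trained models. For ridge regression, Ruben et al. (2025) proved that dividing never helps once the ridge is tuned. We ask which training losses have this property, and how much an ensemble can gain when it fails. We answer both questions for Gaussian random features in the proportional limit, with Gaussian label noise. Among even convex regression losses, only the square loss has no free lunch. For the absolute and Huber losses the ordering is reversed on every task that benefits from regularization: at large budgets, two half-size models beat one full-size model, and the best member width stays bounded. We then determine, for each loss, the exact supremum of the factor by which an ensemble can lower the excess risk. For the absolute and Huber losses it is $\pi/2$. Finally, for arbitrary label distributions, we show that the no-free-lunch principle returns if the loss is tuned along with the ridge, even against majority vote.

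## 1 Introduction

Under a memory constraint, the natural competitor of an ensemble is a single model of the same total size. Experiments with deep networks sometimes favor the ensemble (Chirkova et al., 2020). The theory of random-feature ridge regression favors the single model. Wider models are better at optimal ridge (Simon et al., 2023), and infinite ensembles reproduce single infinite-width predictors (Patil & LeJeune, 2024; Dern et al., 2024).

The sharpest result of this kind is due to Ruben et al. (2025). They prove that the ridge-optimized risk of $K$ models with $N$ features each increases with $K$ when $KN$ is fixed. They also find that, for wide members, the leading correction to the risk depends only on $KN$.

All of these results concern the square loss. Loureiro et al. (2022) derived the limiting distribution of an ensemble for general convex losses, but did not compare allocations of a fixed budget. This leaves open whether the no-free-lunch theorem describes random feature ensembles in general or only least squares.

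We show that finite width has two effects on the mean prediction of a member. It shifts the ridge, which tuning can undo. It also smooths the loss, and in our class only the square loss is unaffected by this smoothing. As a consequence, every other loss admits a free lunch, already with two members (Theorem 4.1). We compute its largest possible size (Theorem 5.1), and show that a single model trained with a smoothed loss removes it (Theorem 6.1).

## 2 Preliminaries

### 2.1 Gaussian Random Features and Convex Losses

**Tasks.** We use the Gaussian linear model that underlies the analysis of Ruben et al. Inputs are $\theta=\Lambda^{1/2}x$, where $x\sim\mathcal N(0,I_D/D)$ and $\Lambda=\operatorname{diag}(\eta_t)$. The target is $\nu=\bar w^\top\theta$.

The pairs $(\eta_t,\bar w_t)$ lie in a fixed compact subset of $(0,\infty)\times\mathbb R$. Their empirical law converges to that of $(\eta,\bar w)$, and $\mathbb E\nu^2=t_0>0$ is fixed. The label $y$ has a fixed conditional law given $\nu$, with $\mathbb Ey^2<\infty$.

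**Ensembles.** Member $k$ draws $Z^k\in\mathbb R^{N\times D}$ with independent $\mathcal N(0,1/D)$ entries. It predicts $f^k=\hat w^{k\top}Z^k\theta$, where

$$\hat w^k=\arg\min_w\ \sum_{i=1}^P L(y_i,w^\top Z^k\theta_i)+\frac\lambda2\|w\|^2,\qquad\lambda>0 .$$

We let $D\to\infty$ with $K$ fixed, $P/D\to p$ and $N/D\to n$. The *budget* is $m=Kn$. We regard $p$ as part of the task.

**Admissible losses.** We call $L$ admissible if:

1. it is convex in its second argument, and $0\le L(y,u)\le C(1+y^2+u^2)$;
2. for each $\mu\in\mathbb R$, $L(y,\cdot)$ is almost surely differentiable at $\mu\nu$;
3. $\partial_uL(y,0)$ is not almost surely zero.

For binary labels, the logistic and hinge losses are admissible.

### 2.2 Degrees of Freedom

For $\kappa>0$, put $\varphi=\eta/(\eta+\kappa)$ and

$$d_j=\mathbb E\varphi^j,\quad t_j=\mathbb E[\eta\bar w^2\varphi^j],\quad \delta=\frac{d_1}p,\quad\gamma=\frac{d_2}p,\quad\zeta=\frac{d_1-d_2}{n-d_2}.$$

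The parameter $\kappa$ is the renormalized ridge, called $\kappa_2$ by Ruben et al. We always have $\gamma<\delta$, and $0<\zeta<1$ when $d_1<n$. Throughout, $\xi$ and its indexed versions are independent standard Gaussians.

## 3 Deterministic Equivalent Error for Convex Losses

The unknowns are $\kappa,V>0$, $a\in\mathbb R$ and $q>q_*$, where $\mu=at_1/t_0$ and $q_*=\mu^2t_0$. Define

$$\omega=\mu\nu+\sqrt{q-q_*}\,\xi,\qquad \psi(y,\omega)=\frac{\operatorname{prox}_{VL(y,\cdot)}(\omega)-\omega}{\delta},$$

where $\operatorname{prox}_F(\omega)=\arg\min_u\{F(u)+(u-\omega)^2/2\}$.

For $z\in[q_*,q]$, let $\tilde\omega$ be a copy of $\omega$ with the same $\nu$ and with correlated Gaussian noise, so that $\mathbb E\omega\tilde\omega=z$. Set

$$\Phi(z)=\mathbb E[\psi(y,\omega)\psi(y,\tilde\omega)],\qquad A_j(z)=a^2t_j+\frac{d_j}p\Phi(z),\qquad \Delta=A_1-A_2 .$$

The self-consistent equations are

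$$\lambda V=\kappa d_1(n-d_1),\tag{1}$$

$$\mathbb E\,\partial_\omega\psi=-1,\qquad \mathbb E[\nu\psi]=a(t_0-t_1),\tag{2}$$

$$q=A_2(q)+\zeta\Delta(q).\tag{3}$$

By Hermite expansion in $\xi$, $\Phi$ is nonnegative, nondecreasing and convex. Hence $H(z)=z-A_2(z)$ is concave. We have $H(q_*)\le0$ because $t_1^2\le t_0t_2$, and $H(q)>0$ by (2) and (3). So $H$ has exactly one zero $c\in[q_*,q)$. We write $v=q-c$.

**Proposition 3.1.** *For every admissible loss and every $\lambda>0$, equations (1)–(3) have a solution. For any solution, the covariance of the Gaussian vector $(\nu,f^1,\dots,f^K)$ on a fresh input converges in probability to that of*

$$f^k=\mu\nu+\sqrt{c-q_*}\,\xi_0+\sqrt v\,\xi_k .\tag{4}$$

This type of limit is due to Loureiro et al. (2022). Appendix A proves the version we need, including existence of solutions. The quantity $v$ is the variance due to the random features.

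### 3.1 Regression With Gaussian Noise

From here through Section 5, $y=\nu+\epsilon$ with independent $\epsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The loss is $L(y,u)=\rho(y-u)$, where $\rho$ is even, convex, zero only at the origin, and of at most quadratic growth. We call such a $\rho$ a *regression loss*. Let $E_K$ be the limit of the excess risk $\mathbb E(K^{-1}\sum_kf^k-\nu)^2$, and let

$$E^*(K,n)=\inf_{\lambda>0}E_K .$$

Let $e\sim\mathcal N(0,\tau)$ and $h(e)=e-\operatorname{prox}_{V\rho}(e)$. Choose $V$ so that $\mathbb Eh'(e)=\delta$, and define

$$G(\tau,\delta)=\frac{\mathbb Eh^2}{\delta^2},\qquad J=\frac G\tau,\qquad Q=\frac{\mathbb E h'^2}{\delta^2}.$$

Let $\alpha_j$ be the coefficients of $h(\sqrt\tau\xi)/(\delta\sqrt\tau)$ in the orthonormal Hermite basis, and put $\chi(z)=\sum_j\alpha_j^2z^j$. Only odd $j$ occur, and $\alpha_1=1$. Also $\chi(1)=J$ and $\chi'(1)=Q$.

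**Lemma 3.2.** *For $\tau>0$ and $0<\delta<1$:*

1. *$V$ exists and is unique, $G$ is $C^1$, $Q$ is continuous, and $\partial_\delta(\delta^2G)>0$.*
2. *$1\le J<1/\delta$ and $3J-2\le Q\le1/\delta$. Moreover, $J=1$ if and only if $\rho$ is quadratic.*
3. *$\Sigma(\tau,\delta)=\tau-\delta G$ is strictly increasing in $\tau$.*

The proof is in Appendix B. Now take $e=y-\omega$, so that $\psi=h(e)/\delta$. By Stein's identity, (2) reduces to $\mathbb Eh'=\delta$ and $a=1$. Put

$$B=t_0-2t_1+t_2,\qquad U=t_1-t_2,\qquad \iota=\zeta\,[U+(\delta-\gamma)G].$$

The equations for $q$ and $c$ become

$$\tau=\sigma^2+B+\gamma G+\iota,\tag{5}$$

$$\tau-v=\sigma^2+B+\gamma\tau\chi(1-v/\tau),\tag{6}$$

and the risk is

$$E_K=\tau-\sigma^2-(1-1/K)\,v .\tag{7}$$

The total coefficient of $G$ in (5) is less than $\delta$, and $\partial_\tau G\le1/\delta$ by the lemma. So (5) has exactly one solution for each $\kappa$ with $d_1<\min(n,p)$, and (1) then gives a positive ridge. Together with Proposition 3.1, this shows that optimizing over $\lambda$ is the same as optimizing over these $\kappa$.

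## 4 Free Lunch From Every Non-Quadratic Loss

Setting $\iota=0$ in (5) gives the infinite-width risk $E_{\rm ker}(\kappa)=\tau_{\rm ker}-\sigma^2$, defined on $I=\{\kappa>0:d_1<p\}$. We say that a task *needs regularization* if the ridgeless end of this interval is not optimal:

$$\liminf_{\kappa\downarrow\inf I}E_{\rm ker}(\kappa)>\inf_IE_{\rm ker}.$$

Every task with $p>1$ needs regularization (Appendix C). For $p<1$, the condition excludes tasks on which interpolation is optimal. At interpolation all regression losses give the same predictor.

**Theorem 4.1 (Splitting helps).** *Let $\rho$ be a Huber loss, or $|u|^k$ with $1\le k<2$. On every task that needs regularization:*

1. *For any $K<K'$ and all sufficiently large budgets $m$,*
$$E^*(K',m/K')<E^*(K,m/K).$$
2. *There is a finite $n_0$ such that, for all sufficiently large $m$, some split with $m/K\le n_0$ beats every split with $m/K>n_0$. It also beats every single model of any width.*

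*For every other non-quadratic regression loss, both statements hold on some task with $\Lambda=I_D$.*

The proof is in Appendix C. It rests on the expansion

$$E_K=E_{\rm ker}+\frac{C_1}{Kn}-\frac{C_2}{n}+o(1/n),\tag{8}$$

$$C_1=\frac{\iota_0}{1-\gamma Q},\qquad C_2=C_1-\frac{\iota_0}{1-\gamma\,\partial_\tau G},\qquad \iota_0=(d_1-d_2)[U+(\delta-\gamma)G],$$

with all quantities evaluated at $\tau_{\rm ker}$.

**Remark 4.2.** For the square loss, $Q=\partial_\tau G=1$. Then $C_2=0$, and only the product $Kn$ enters, as Ruben et al. found. For the absolute loss, $\partial_\tau G=J<Q$, so $C_2>0$.

**Remark 4.3.** Ruben et al. describe growth by $N\sim(KN)^\ell$ and find that $\ell=1$ is optimal. Part 2 says that here the budget is best spent on more members of bounded width, which corresponds to $\ell=0$.

**Remark 4.4.** The solution of (5) increases with $\zeta$, so a single model still improves with width. The gain therefore comes from the averaging, since each narrow member is worse than a wide one.

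## 5 The Size of the Free Lunch

We next ask how large the gain can be. Define

$$\Gamma(\rho)=\sup_{\tau>0,\ 0<\delta<1}\ \frac{(1-\delta)\,J(\tau,\delta)}{1-\delta\,J(\tau,\delta)} .$$

**Theorem 5.1 (Largest free lunch).** *For every regression loss,*

$$\sup_{\text{tasks},\,K,\,n}\ \frac{E^*(1,Kn)}{E^*(K,n)}=\Gamma(\rho).$$

*The supremum is unchanged if the single model may have any width. Moreover, $\Gamma(\rho)=1$ if and only if $\rho$ is quadratic.*

**Corollary 5.2.** *For the absolute loss and for every Huber loss, $\Gamma(\rho)=\pi/2$.*

Both are proved in Appendix D.

**Remark 5.3.** The ratio defining $\Gamma$ compares the unregularized M-estimator with least squares at $D/P=\delta$ (El Karoui et al., 2013; Donoho & Montanari, 2016). On suitable tasks, an ensemble thus recovers all of the efficiency that its loss gives up to least squares. The constant $\pi/2$ is the classical variance ratio of the Gaussian sample median to the sample mean.

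## 6 No Free Lunch When the Loss Is Tuned

If the gain is due to smoothing, a single model should be able to obtain it from a smoothed loss. The next theorem confirms this at every finite budget. We return to arbitrary labels and arbitrary admissible losses.

**Theorem 6.1 (No free lunch over convex losses).** *Consider members with parameters $(L,\lambda,n)$ and $\mu\neq0$. For every $n'>n$ there are an admissible loss $L'$ and a ridge $\lambda'>0$ such that members of width $n'$ have*

$$\mu'=\mu,\qquad c'=c,\qquad n'v'<nv .$$

*For a suitable $s>0$, one can take*

$$L'(y,u)=\min_{\Theta\in L^2(\xi),\ \mathbb E\Theta=0}\ \mathbb E_\xi\Big[L(y,u+\sqrt s\,\xi+\Theta)+\frac{\Theta^2}{2V}\Big].\tag{9}$$

**Corollary 6.2.** *Let $K\ge2$, and let $f'$ be the single model given by Theorem 6.1 with $n'=Kn$. In the limit, and jointly with the label, $(f^1,\dots,f^K)$ is distributed as $(f',\dots,f')$ plus independent centered Gaussian noise.*

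The proofs are in Appendix E.

**Remark 6.3.** By Jensen's inequality, $f'$ is at least as good as the ensemble average for every convex test loss. Any other aggregation rule can be simulated from $f'$.

Suppose, for example, that $y=\pm1$, that $\mathbb E[y\mid\nu]$ is odd and nondecreasing, and that $\mu>0$. Then $\operatorname{sign}f'$ is the Bayes rule given $f'$, so it is at least as accurate as the majority vote. For the square loss, $\psi$ is affine and the proof gives $L'=L$ up to an additive constant. In the Gaussian model, this proves the comparison between majority vote and a single model that Ruben et al. observed numerically.

## 7 Discussion

The closest positive evidence that we know of is due to Koriyama et al. (2024). They characterize ensembles of M-estimators trained on subsamples of the data. They find numerically that tuning both subsampling and regularization can beat tuning regularization alone, including for the Huber loss. Our members all see the same data and divide a feature budget. In this setting we obtain a reversal that holds across tasks, a characterization of the square loss, and the exact worst-case constant.

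Several ingredients come from earlier work. Comparing models at fixed $\kappa$ is the method of Simon et al. (2023) and Ruben et al. (2025). Bühlmann & Yu (2002) explained bagging as the smoothing of hard decisions. The optimality of least squares among convex losses under Gaussian noise, which underlies our upper bound, appears in Bean et al. (2013). Formula (9) is a proximal average (Bauschke et al., 2008) of translates of $L$.

Our results have limitations. They concern Gaussian linear features, identically configured members, and a spectrum bounded away from zero. The limit $D\to\infty$ is taken before the budget grows. Theorems 4.1 and 5.1 use Gaussian label noise, and we have not determined the largest gain for other noise distributions.

## 8 Conclusion

Among regression losses held fixed, the no-free-lunch theorem for random feature ensembles characterizes least squares. With the absolute or Huber loss, splitting a large budget helps on every Gaussian-noise task that needs regularization, by a factor of at most $\pi/2$. When the loss can be tuned as well, a single model is again the best use of the features.

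## A Proof of Proposition 3.1

Write $b_*=\sqrt\eta\,\bar w$. Both halves of the proof use the maps

$$b=\varphi r+(1-\varphi)\sqrt\eta\,s,\qquad z=\varphi\,(r/\sqrt\eta-s).\tag{10}$$

They satisfy $b=\sqrt\eta(s+z)$ and $\kappa z=\sqrt\eta(r-b)$. Suppose that

$$r=ab_*+\sqrt{\Phi(q)/p}\;\xi_r,\qquad s=W\xi_s .\tag{11}$$

Then $\mathbb E[bb_*]=at_1$ and

$$\mathbb Eb^2=A_2(q)+\kappa(d_1-d_2)W^2,\qquad \mathbb Ez^2=\Delta(q)/\kappa+d_2W^2 .$$

If $\mathbb Ez^2=nW^2$, equation (3) is therefore equivalent to $\mathbb Eb^2=q$.

### A.1 Existence

We obtain the equations as optimality conditions in a Hilbert space, a device used by Bellec & Koriyama (2023).

Let $\mathcal X$ be an isonormal Gaussian process on $L^2(\eta,\bar w,\xi_r,\xi_s)$. Put $\nu=\mathcal Xb_*$ and draw $y$ given $\nu$. Over $b$ in this space, square-integrable random variables $h$, and $W\in\mathbb R$, minimize

$$p\,\mathbb EL(y,\mathcal Xb+h)+\tfrac\lambda2W^2$$

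subject to

$$\sqrt p\,\|h\|\le\langle\xi_r,b\rangle,\qquad \|b/\sqrt\eta-W\xi_s\|\le\sqrt n\,W .$$

The problem is convex and continuous, and the constraints bound $\|b\|$ and $\|h\|$ by a multiple of $W$. So a minimizer exists. The point $h=0$, $W=1$, $b=\sqrt\eta(\xi_s+\sqrt n\,\xi_r/2)$ is strictly feasible. Hence there are $g\in-\partial L(y,\mathcal Xb+h)$, a vector $\bar z$, and multipliers $\alpha\ge\sqrt p\|g\|$ and $\beta\ge\|\bar z\|$, such that

$$\bar z=\sqrt\eta\,(p\mathcal X^*g+\alpha\xi_r),\qquad \lambda W=\langle\bar z,\xi_s\rangle+\beta\sqrt n,\tag{12}$$

$$p\langle g,h\rangle=\alpha\langle\xi_r,b\rangle,\qquad \langle\bar z,b/\sqrt\eta-W\xi_s\rangle=\beta\sqrt n\,W.\tag{13}$$

**Nondegeneracy.** If $\alpha=0$, then $g=0$ and $\bar z=0$, so $\lambda W^2=\beta\sqrt nW=0$. This forces $b=h=0$, contradicting condition 3 of admissibility. So $\alpha>0$.

By (13), $\sqrt p\|h\|=\langle\xi_r,b\rangle$. Moreover, either $h=0$, or $h=Vg$ with $V>0$ and $\alpha=\sqrt p\|g\|$. In both cases $g$ is a function of $y$ and $\omega=\mathcal Xb$ that is nonincreasing in $\omega$. (When $h=0$ and $b\parallel b_*$, this uses condition 2.) Therefore

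$$p\mathcal X^*g=\hat mb_*-\hat vb\qquad\text{for some }\hat m\in\mathbb R,\ \hat v\ge0 .$$

If $W=0$, then $b=0$, and $\bar z$ is nonzero and orthogonal to $\xi_s$. This contradicts (12). So $W>0$, and (12) gives $\beta>0$.

Now (13) gives $\beta=\|\bar z\|$ and $b/\sqrt\eta-W\xi_s=\vartheta\bar z$, where $\vartheta=\sqrt nW/\beta$. Thus

$$(1+\vartheta\hat v\eta)\,b=\sqrt\eta\,W\xi_s+\vartheta\eta\,(\hat mb_*+\alpha\xi_r).$$

It follows that $\langle\xi_r,b\rangle>0$. So $h\ne0$, and $b$ is not parallel to $b_*$.

If $\hat v=0$, then $g$ does not depend on $\omega$. Then $L(y,\cdot)$ is affine and nonnegative, so $g=0$, which contradicts $h\neq0$. Hence $\hat v>0$.

**The equations.** Put $\kappa=1/(\vartheta\hat v)$, $a=\hat m/\hat v$, $q=\|b\|^2$ and $z=\vartheta\bar z$. The identity $\sqrt p\|h\|=\langle\xi_r,b\rangle$ reads $V=d_1/\hat v$. Hence $\psi=pg/\hat v$ and $(\alpha/\hat v)^2=\Phi(q)/p$, so (10) and (11) hold.

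The identity $\mathcal X^*\psi=ab_*-b$ gives (2). The identity $\|z\|^2=nW^2$ gives (3). Multiplying the second equation of (12) by $\vartheta/W$ gives $\vartheta\lambda=n-d_1$, which is (1).

### A.2 Every Solution Describes the Trained Ensemble

This part uses only condition 1 of admissibility. We construct approximate minimizers by approximate message passing, following Bayati & Montanari (2012) and Loureiro et al. (2022).

We use the state evolution theorem of Gerbelot & Berthier (2023, Theorem 1 and its matrix-valued form), with deterministic Onsager coefficients as in Berthier et al. (2020):

> Take finitely many independent matrices with independent $\mathcal N(0,1/D)$ entries and dimensions proportional to $D$. At each step, apply the matrices or their transposes to uniformly Lipschitz functions of the current iterates, and subtract the Onsager terms. Assume that the functions and the initialization are independent of the matrices and have convergent second moments under Gaussian inputs. Then, for any fixed number of steps, pseudo-Lipschitz averages of the iterates converge in probability to their values on centered Gaussians. These Gaussians are independent across matrices and directions. Their covariances are the limiting inner products, divided by $D$, of the vectors that were multiplied.

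Fix a solution, and choose $W$ so that $\mathbb Ez^2=nW^2$. Write the matrix with rows $x_i$ as

$$X=\nu b_*^\top/\|b_*\|^2+\tilde X\Pi ,$$

where $\Pi$ projects orthogonally to $b_*$, and $\tilde X$ is Gaussian and independent of the training targets and labels.

Initialize each member independently by (11), with $\psi_{-1}=w_{-1}=0$. With $b_j,z_j$ given by (10), iterate

$$\begin{aligned}
\omega_j&=\mu\nu+\tilde X(b_j-\mu b_*)-\delta\psi_{j-1}, &\psi_j&=\psi(y,\omega_j),\\
r_{j+1}&=ab_*+\tilde X^\top\psi_j/p+(b_j-\mu b_*),\\
nw_j&=Zz_j+d_1w_{j-1}, & s_{j+1}&=Z^\top w_j-z_j .
\end{aligned}$$

The Onsager coefficients come from $\mathbb E\partial_rb=d_1$, $\mathbb E\partial_\omega\psi=-1$ and $\mathbb E\partial_sz=-d_1$. By state evolution, $(r_j,s_j)$ has the law (11) at every step.

**The iterates settle.** Let $R_j=\mathbb E(r_{j+1}-r_j)^2$ and $S_j=\kappa\,\mathbb E(s_{j+1}-s_j)^2$. By (10),

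$$\mathbb E(b_{j+1}-b_j)^2=d_2R_j+(d_1-d_2)S_j,\qquad \kappa\,\mathbb E(z_{j+1}-z_j)^2=(d_1-d_2)R_j+d_2S_j .$$

Since $-1/\delta\le\partial_\omega\psi\le0$, we have $\mathbb E(\partial_\omega\psi)^2\le1/\delta$. Hermite expansion, with the inequality $1-x^i\le i(1-x)$ on $[-1,1]$, then gives

$$\mathbb E(\psi_{j+1}-\psi_j)^2\le\delta^{-1}\,\mathbb E(b_{j+1}-b_j)^2 .$$

Therefore

$$R_{j+1}\le\frac{d_2R_j+(d_1-d_2)S_j}{d_1},\qquad S_{j+1}=\frac{(d_1-d_2)R_j+d_2S_j}{n}.$$

The coefficient matrix is positive, with row sums $1$ and $d_1/n<1$. Its spectral radius is below one, so all successive differences tend to zero.

**They approach the minimizer.** Write $\approx$ when the norm of a difference, divided by $\sqrt D$, vanishes in probability as $D\to\infty$ and then $j\to\infty$. Put $u_j=\omega_j+\delta\psi_j$ and $g_j=\delta\psi_j/V$, so that $g_j\in-\partial L(y,u_j)$.

The iteration, together with $\mathbb E[bb_*]=\mu t_0$ and $\mathbb E[\nu\psi]=(a-\mu)t_0$, gives

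$$Xb_j\approx u_j,\quad X^\top\psi_j/p\approx r_j-b_j,\quad b_j\approx\Lambda^{1/2}Z^\top w_j,\quad Zz_j\approx(n-d_1)w_j .$$

Let $F=X\Lambda^{1/2}Z^\top$. All the matrices have bounded operator norm with high probability. So $Fw_j\approx u_j$ and, by (1), $F^\top g_j\approx\lambda w_j$.

The true minimizer satisfies $\lambda\hat w=F^\top\hat g$ with $\hat g\in-\partial L(y,F\hat w)$. The growth condition gives $\|\hat w\|,\|\hat g\|=O_{\mathbb P}(\sqrt D)$. By monotonicity of $\partial L$,

$$\lambda\|w_j-\hat w\|^2\le\langle g_j-\hat g,\,Fw_j-u_j\rangle+\langle\lambda w_j-F^\top g_j,\,w_j-\hat w\rangle .$$

Hence $w_j\approx\hat w$. Each member therefore has limiting variance $q$ and covariance $\mu t_0$ with $\nu$.

**Two members.** Their $s$-variables are independent. So their overlap at step $j$ satisfies $c_0=a^2t_2$ and $c_{j+1}=A_2(c_j)$. The map $A_2$ is continuous and nondecreasing from $[q_*,q]$ to itself, with unique fixed point $c$. Thus $c_j\to c$, which proves (4). ∎

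## B Proof of Lemma 3.2

**Part 1.** The function $h/V$ is locally Lipschitz in $(V,e)$. It is constant on each line $e=u+Vg$ with $g\in\partial\rho(u)$. Hence $\partial_Vh=h(1-h')/V$ almost everywhere. Using $\mathbb Eh'=\mathbb E[eh]/\tau$, we obtain

$$\partial_V\mathbb Eh'=\frac{\mathbb E[eh(1-h')]}{\tau V},\qquad \partial_V\mathbb Eh^2=\frac{2\,\mathbb E[h^2(1-h')]}V .\tag{14}$$

Change variables to $u=\operatorname{prox}_{V\rho}(e)$. Then $du=(1-h')\,de$, and for almost every $u$,

$$e=u+V\rho'(u),\qquad h=V\rho'(u),\qquad 1-h'=\frac1{1+V\rho''(u)} .$$

This shows that both derivatives in (14) are positive. Since $|e|\ge|u|$, dominated convergence shows that they and $\mathbb E(1-h')^2$ are continuous in $(V,\tau)$. Derivatives in $\tau$ fall on the Gaussian density and are also continuous.

Finally, $h\to0$ as $V\to0$, and $h\to e$ as $V\to\infty$. So $\mathbb Eh'$ increases from $0$ to $1$. The implicit function theorem gives part 1.

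**Part 2.** The Hermite expansion gives $J\ge1$ and $Q\ge1+3(J-1)$. Also, $J=1$ exactly when $h$ is linear, that is, when $\rho$ is quadratic. The bound $Q\le1/\delta$ follows from $0\le h'\le1$.

The variables $h$ and $u=e-h$ have the same sign, and both are nonzero for large $|e|$. So $\delta\Sigma=\mathbb E[hu]>0$, which gives $J<1/\delta$.

**Part 3.** Fix $\delta$. For $i=1,2$, let $e_i=\sqrt{\tau_i}\,\xi$, and write

$$h_i=\delta e_i+k_i,\qquad u_i=(1-\delta)e_i-k_i,\qquad k_i\perp\xi .$$

Then

$$S_{ij}:=\mathbb E[h_iu_j]=\delta(1-\delta)\sqrt{\tau_i\tau_j}-\mathbb E[k_ik_j]$$

is a Lorentzian inner product, and $S_{ii}=\delta\,\Sigma(\tau_i,\delta)>0$. Monotonicity of $\partial\rho$ gives

$$0\le\mathbb E[(h_1/V_1-h_2/V_2)(u_1-u_2)]=\frac{S_{11}-S_{12}}{V_1}+\frac{S_{22}-S_{12}}{V_2}.$$

Suppose $S_{11}=S_{22}$. Then $S_{12}\le S_{11}$. The reverse Cauchy–Schwarz inequality gives $S_{12}\ge S_{11}$, with equality only if $(\sqrt{\tau_1},k_1)=(\sqrt{\tau_2},k_2)$. So $\Sigma$ is injective in $\tau$. It is continuous and satisfies $0<\Sigma<\tau$, so it is increasing. ∎

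## C Proof of Theorem 4.1

### C.1 The Optimal Infinite-Width Ridge

**Large $\kappa$.** As $\kappa\to\infty$, $E_{\rm ker}\ge B\to t_0$. Also $t_1\asymp1/\kappa$, while $t_2,\gamma=O(\kappa^{-2})$. At fixed $\tau$, $G$ stays bounded as $\delta\to0$, because $h/V\to\rho'$ in $L^2$.

At $\tau=\sigma^2+t_0$ we therefore have $\sigma^2+B+\gamma G<\tau$ for large $\kappa$. So $\inf E_{\rm ker}<t_0$. On a task that needs regularization, the minimizers of $E_{\rm ker}$ thus form a nonempty compact set $\mathcal K\subset I$, and every minimizing sequence approaches $\mathcal K$.

**Small $\kappa$, when $p>1$.** Let $\delta_0=1/p$ and $\tau_0=\liminf_{\kappa\to0}\tau_{\rm ker}$. If $\tau_0=\infty$, the task needs regularization. Otherwise, $\Sigma(\tau_0,\delta_0)=\sigma^2$ by continuity. Write

$$\gamma G=p\,\frac{d_2}{d_1^2}\,\delta^2G .$$

Both $B$ and $d_2/d_1^2-1$ are $O(\kappa^2)$, whereas $\delta_0-\delta\asymp\kappa$. Since $\partial_\delta(\delta^2G)>0$, we get $\sigma^2+B+\gamma G(\tau_0,\delta)<\tau_0$ for small $\kappa$. Hence

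$$\inf_\kappa\tau_{\rm ker}<\tau_0\qquad\text{whenever }\ \Sigma(\tau_0,1/p)=\sigma^2,\tag{15}$$

and again the task needs regularization.

### C.2 Wide Members

Subtracting (6) from (5) gives

$$v=\iota+\gamma\tau\,[\chi(1)-\chi(1-v/\tau)].\tag{16}$$

Since $\chi'\le1/\delta$, we have $v\le\iota/(1-\gamma/\delta)\le(t_0+\tau)/(n-1)$ for $n>1$. Also $\tau_{\rm ker}\le\tau\le\sigma^2+E_K+v$. So, for $n>2$ and all $K$ and $\kappa$,

$$E_{\rm ker}(\kappa)\le E_K+\frac{t_0+\sigma^2+E_K}{n-2}.\tag{17}$$

Now let $n\to\infty$ with $\kappa$ in a compact subset of $I$. Equation (5) gives, uniformly,

$$\iota=\frac{\iota_0}n+o(1/n),\qquad \tau-\tau_{\rm ker}=\frac{\iota}{1-\gamma\,\partial_\tau G}+o(1/n).$$

The chord slopes of $\chi$ at $1$ are continuous in $(\tau,\delta)$ and increase to the continuous function $Q$. By Dini's theorem they converge locally uniformly. So (16) gives $v=\iota/(1-\gamma Q)+o(1/n)$. Substituting in (7) proves (8), uniformly in $K$ and locally uniformly in $\kappa$.

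Suppose now that

$$\partial_\tau G<Q\quad\text{at every }\kappa\in\mathcal K .\tag{18}$$

Then $C_2$ is bounded below by a positive constant near $\mathcal K$.

For part 1, choose $\kappa_m$ whose risk is within $m^{-2}$ of $E^*(K,m/K)$. By (8) and (17), $\kappa_m$ approaches $\mathcal K$. Using the same $\kappa_m$ with $K'$ members lowers the risk by $(K'-K)C_2/m+o(1/m)$. This exceeds $m^{-2}$ for large $m$.

For part 2, fix $\kappa\in\mathcal K$. By (8), there are $n_1$, $K_1$ and $\varepsilon>0$ such that $E_K\le\min E_{\rm ker}-2\varepsilon$ whenever $n\in[n_1,2n_1]$ and $K\ge K_1$. Every large budget has such a split. By (17), every ensemble of width above some $n_0\ge 2n_1$ has risk at least $\min E_{\rm ker}-\varepsilon$. Every single model has risk at least $\min E_{\rm ker}$.

### C.3 Verification of (18)

**Power losses.** For $\rho=|u|^k$, rescaling shows that $J$ does not depend on $\tau$. Since $J>1$, we have $\partial_\tau G=J<3J-2\le Q$.

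**Huber losses.** Here $h(e)=\alpha\operatorname{clip}(e,\pm T)$, where $\alpha\in(0,1)$ and $T>0$ depend on $V$. Let $\phi_\tau$ be the density of $e$. At fixed $V$,

$$\partial_\tau\mathbb Eh'=-\alpha T\phi_\tau(T)/\tau,\qquad \partial_\tau\mathbb Eh^2=\mathbb Eh'^2-2\alpha^2T\phi_\tau(T).$$

Using (14) to hold $\delta$ fixed instead gives

$$\delta^2(Q-\partial_\tau G)=2\alpha T\phi_\tau(T)\left(\alpha-\frac{\mathbb E[h^2(1-h')]}{\mathbb E[eh(1-h')]}\right).$$

This is positive, because $h^2\le\alpha eh$, with strict inequality for $|e|>T$.

**Other losses.** We use a family of tasks that reappears in Appendix D. Given $(\tau_0,\delta_0)$, let $\mathcal T_R$ be the task with

$$\eta\equiv1,\qquad t_0=R,\qquad p=1/\delta_0,\qquad\sigma^2=\Sigma(\tau_0,\delta_0).$$

**Lemma C.1.** *Consider solutions of (5) on $\mathcal T_R$ with $R\to\infty$, for arbitrary $\kappa$ and $n\le\infty$. If $\tau\le\tau_0$ along the sequence, then $(\tau,\delta)\to(\tau_0,\delta_0)$.*

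*Proof.* Since $B=R\kappa^2/(1+\kappa)^2\le\tau_0$, we have $\kappa\to0$, so $\delta,\gamma\to\delta_0$. By (5), any limit point $\tau_1\in[\sigma^2,\tau_0]$ satisfies $\Sigma(\tau_1,\delta_0)\ge\sigma^2$. Part 3 of Lemma 3.2 gives $\tau_1=\tau_0$. ∎

Let $\rho$ be non-quadratic, and fix $\delta_0$. Suppose that $\partial_\tau G\ge Q$ for all $\tau$. Then $J+\tau\partial_\tau J\ge3J-2$, so $(J-1)/\tau^2$ is positive and nondecreasing. This contradicts $J<1/\delta_0$.

Hence $\partial_\tau G<Q$ at some $(\tau_0,\delta_0)$, and by continuity in a neighborhood of it. By (15) and Lemma C.1, condition (18) holds on $\mathcal T_R$ for large $R$. This task has $p>1$, so it needs regularization. ∎

## D Proofs of Theorem 5.1 and Corollary 5.2

### D.1 Upper Bound

Fix an ensemble and its value of $\kappa$. Let $\zeta'$ be the value of $\zeta$ at width $Kn$, so that $\zeta'\le\zeta/K$. Put

$$B'=B+\zeta'U,\qquad\gamma'=\gamma+\zeta'(\delta-\gamma)<\delta .$$

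Average (5) and (6) with weights $1/K$ and $1-1/K$. Using $\chi(z)\ge z$ and $G\ge\tau\ge\sigma^2+E_K$, we get

$$E_K\ge B'+\gamma'(\sigma^2+E_K).$$

The single model of width $Kn$ at the same $\kappa$ satisfies $E_1=B'+\gamma'J(\sigma^2+E_1)$, with $J$ evaluated at its own $\tau$. Therefore

$$\frac{E_1}{E_K}\le\frac{B'+\gamma'J\sigma^2}{B'+\gamma'\sigma^2}\cdot\frac{1-\gamma'}{1-\gamma'J}\le J\,\frac{1-\delta}{1-\delta J}\le\Gamma(\rho).$$

Taking the infimum over $\kappa$ gives $E^*(1,Kn)\le\Gamma(\rho)\,E^*(K,n)$.

### D.2 Lower Bound

Fix $(\tau_0,\delta_0)$, let $J_0=J(\tau_0,\delta_0)$, and consider $\mathcal T_R$. By Lemma C.1,

$$\liminf_{R\to\infty}\ \inf_nE^*(1,n)\ge\tau_0-\sigma^2=\frac{\sigma^2\delta_0J_0}{1-\delta_0J_0}.$$

For the ensemble, take $n=1$ and $\kappa=R^{-2/3}$. Then $B\to0$, $U\to\infty$, $\zeta\to1/2$ and $\gamma,\delta\to\delta_0$. In particular, $\tau\to\infty$.

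By (6), $\tau-v$ is the unique fixed point in $[\sigma^2+B,\tau]$ of the map

$$z\mapsto\sigma^2+B+\gamma\tau\chi(z/\tau).$$

Since $\chi(1)<1/\delta$, we have $\tau\chi(z/\tau)\le z+z^3/(\delta\tau^2)$. For any fixed $z>\sigma^2/(1-\delta_0)$ and large $R$, the map therefore sends $z$ below itself, and so $\tau-v<z$. By (7),

$$\limsup_{R\to\infty}\ \lim_{K\to\infty}E_K\le\frac{\sigma^2\delta_0}{1-\delta_0}.$$

Choosing first $R$ and then $K$ large shows that the supremum of the ratio is at least $(1-\delta_0)J_0/(1-\delta_0J_0)$, even against single models of arbitrary width. This proves the formula. The characterization of $\Gamma=1$ follows from part 2 of Lemma 3.2. ∎

### D.3 The Constant $\pi/2$

For both losses, $h$ is a multiple, at most one, of the clip function at some level $t\sqrt\tau$. Put

$$\beta=\mathbb P(|\xi|<t),\qquad S=\mathbb E\min(\xi^2,t^2),\qquad x=\mathbb E\big[\,|\xi|-t\ \big|\ |\xi|>t\,\big].$$

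Then $J=S/\beta^2$ and $\delta\le\beta$. Letting $\tau\to\infty$ at fixed $V$ sends $t\to0$ and $J\to\pi/2$. So $\Gamma\ge\pi/2$.

At fixed $J$, the ratio defining $\Gamma$ increases with $\delta$. It therefore suffices to treat $\delta=\beta$, where the upper bound is equivalent to

$$\frac{1-1/J}{1-\beta}\le1-\frac2\pi .\tag{19}$$

The numerator is the squared $L^2$ distance from $\xi$ to the line spanned by $\operatorname{clip}(\xi,\pm t)$. This distance is unchanged if we replace $\xi$ by $\xi-\operatorname{clip}(\xi,\pm t)$. That variable has squared norm $(1-\beta)(1-tx)$, and its inner product with the clip is $(1-\beta)tx$. Since the Gaussian density decreases on $[0,\infty)$, $S\le t^2(1-2\beta/3)$. Hence

$$\frac{1-1/J}{1-\beta}\le1-tx-x^2+\frac{x^2\beta}{3-2\beta}.$$

Boyd (1959) proved that, for $t>0$, the Mills ratio $1/(t+x)$ is less than $\pi/\big(2t+\sqrt{(\pi-2)^2t^2+2\pi}\big)$. Equivalently,

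$$x^2+2(1-2/\pi)\,tx>2/\pi .$$

So (19) follows from

$$\frac{x\beta/t}{3-2\beta}\le\frac4\pi-1=0.2732\ldots\tag{20}$$

The functions $x$, $\beta/t$ and $3-2\beta$ all decrease with $t$. Standard normal values give the following bounds.

| Range of $t$ | $x\beta/t$ at left end, at most | $3-2\beta$ at right end, at least |
|---|---|---|
| $(0,0.4]$ | 0.637 | 2.378 |
| $[0.4,0.7]$ | 0.520 | 1.967 |
| $[0.7,1]$ | 0.436 | 1.634 |
| $[1,1.4]$ | 0.359 | 1.323 |
| $[1.4,\infty)$ | 0.272 | 1 |

In each row the quotient is at most $0.272$, which proves (20). ∎

## E Proofs of Theorem 6.1 and Corollary 6.2

Take a solution of (1)–(3), and keep $\kappa$, $V$ and $a$ fixed. Let $\zeta'$ be the value of $\zeta$ at width $n'$, and put

$$\vartheta=\frac{\zeta'}\zeta=\frac{n-d_2}{n'-d_2}<\frac n{n'} .$$

Since $a\ne0$, the function $\Delta$ is positive and nondecreasing. The function $H$ is concave, with $H(c)=0$ and $H(q)=\zeta\Delta(q)$. At $\bar q=c+\vartheta v$ we therefore have

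$$H(\bar q)\ge\vartheta H(q)=\zeta'\Delta(q)\ge\zeta'\Delta(\bar q),$$

whereas $H(c)<\zeta'\Delta(c)$. So some $q'\in(c,\bar q]$ satisfies

$$H(q')=\zeta'\Delta(q').\tag{21}$$

Define $L'$ by (9) with $s=q-q'>0$. It is a partial minimum of a jointly convex function, so it is convex. It is nonnegative, and taking $\Theta=0$ shows that it grows at most quadratically.

To find its proximal map, put $Y=u+\Theta$. Then

$$\min_u\Big\{L'(y,u)+\frac{(u-\omega)^2}{2V}\Big\}=\min_Y\ \mathbb E_\xi\Big[L(y,Y+\sqrt s\,\xi)+\frac{(Y-\omega)^2}{2V}\Big].$$

Minimizing pointwise and using $u=\mathbb EY$ gives

$$\operatorname{prox}_{VL'(y,\cdot)}(\omega)=\mathbb E_\xi\operatorname{prox}_{VL(y,\cdot)}(\omega+\sqrt s\,\xi).$$

Thus the function $\psi$ for $L'$ is $\mathbb E_\xi\psi(y,\omega+\sqrt s\,\xi)$. Since $q'+s=q$, equations (2) are unchanged, and the new function $\Phi$ is the restriction of the old one to $[q_*,q']$. Equation (21) is then (3) at width $n'$. We define $\lambda'>0$ by (1).

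By Appendix A.2, the new members have $\mu'=\mu$ and $c'=c$, and

$$v'=q'-c\le\vartheta v<nv/n' .$$

It remains to check conditions 2 and 3 of admissibility. The new proximal map is strictly increasing, so $L'$ is differentiable. If $\partial_uL'(y,0)$ vanished almost surely, the trained weights would be zero, contradicting $\mu'\ne0$. This proves Theorem 6.1.

For the corollary, take $n'=Kn$. Given $(\nu,y)$, the Gaussian vectors $(f^1,\dots,f^K)$ and $(f',\dots,f')$ have the same mean. By (4), their covariances differ by $vI-v'\mathbf 1\mathbf 1^\top$. This matrix is positive definite because $Kv'<v$. ∎
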